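\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand{\mob}{\textnormal{\texttt{mob}}}
\newcommand{\tot}{\textnormal{\texttt{tot}}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\cA}{\mathscr{A}}
\newcommand{\cE}{\mathscr{E}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cG}{\mathscr{G}}
\newcommand{\cI}{\mathscr{I}}
\newcommand{\cV}{\mathscr{V}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}

\title{A phase transition in the heavy traffic of two-class Processor-Sharing networks with mobile users}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
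\maketitle

\begin{abstract}
We consider a network of Processor-Sharing cells indexed by $\ZZ^d$, $d\ge2$, with Poisson arrivals and exponential service requirements. Static users stay in their cell, while moving users follow a symmetric finite-range random walk with jump rate $\theta$. A one-cell closed-loop queue has been used as a substitute for such networks. When the total load $\varrho_\tot$ tends to 1 at fixed static load $\varrho\in(0,1)$, it predicts
\[ A_\mob=\frac{-\log(1-\varrho_\tot)}{1-\log(1-\varrho)} \]
moving users per cell. For the smallest stationary state of the network itself, we prove that this number is asymptotic to $\kappa A_\mob$, where $\kappa=1$ if $d\ge3$, whereas in the plane
\[ \kappa=1+\theta_c/\theta\quad(\theta\ge\theta_c),\qquad \kappa=2\sqrt{\theta_c/\theta}\quad(\theta\le\theta_c) \]
for an explicit critical rate $\theta_c>0$. The prediction is thus exact for $d\ge3$ and too optimistic in the plane at every speed. The rate $\theta_c$ separates two phases: given that a cell is empty, any fixed other cell holds $((1-\theta_c/\theta)^++o(1))A_\mob$ moving users. No asymptotic expansion is assumed.
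\end{abstract}

\section{Network Model and Main Results}

We first define the network and recall its closed-loop approximation. Our two theorems then say when this approximation is right and what replaces it otherwise.

\subsection{A lattice of two-class Processor-Sharing queues}

Let $d\ge2$, and let $p$ be a symmetric probability on $\ZZ^d\setminus\{0\}$ whose support is finite and generates $\ZZ^d$. Write $\Sigma=\sum_zp(z)zz^{T}$. Each cell $i\in\ZZ^d$ holds $N_i$ static and $M_i$ moving customers, and we set $X_i=(N_i,M_i)$ and $S_i=N_i+M_i$. The dynamics are the following:
\begin{itemize}
\item static and moving customers arrive in each cell according to independent Poisson processes with rates $\alpha$ and $\beta$;
\item each cell is a Processor-Sharing (PS) queue with unit capacity, so that static and moving customers complete service at rates $\mu N_i/S_i$ and $\nu M_i/S_i$ (with $0/0=0$);
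\item each moving customer jumps from $i$ to $i+z$ at rate $\theta p(z)$.
\end{itemize}
We fix $p$ and $\alpha,\mu,\nu,\theta>0$ with $\varrho=\alpha/\mu<1$, and let $\beta$ increase so that $\varrho_\tot=\varrho+\beta/\nu\uparrow1$. Throughout,
\[ \eps=1-\varrho_\tot,\qquad L=\log(1/\eps),\qquad x^*=\frac{\varrho}{1-\varrho},\qquad H_0=1-\log(1-\varrho). \]
Started empty, the network increases stochastically in time. We denote its limit in law by $X(\infty)$.

\subsection{The closed-loop queue and a third time scale}

The closed-loop queue of \cite{OS,SS,NSS} keeps a single cell. It replaces the flow coming from the other cells by a Poisson flow, whose rate equals that of the outgoing flow. Assuming an asymptotic expansion of its stationary law, Nasri, Simatos and Simonian \cite{NSS} find that the mean occupancies are asymptotic to $A_\mob\cdot(x^*,1)$, where $A_\mob=L/H_0$. The reason is that a cell whose moving population fluctuates around a level $B$ is empty with probability about $e^{-H_0B}$, and this probability must equal $\eps$.

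Two time scales enter that computation: order 1 for moving customers and order $L$ for static ones. The network has a third scale, of order $1/\eps$ up to logarithmic factors, over which the level $B$ itself fluctuates. We will see that $B$ accumulates a variance $(v+o(1))L$, where
\begin{equation}\label{v}
v=\frac{\nu(1-\varrho)}{2\pi\theta\sqrt{\det\Sigma}}\quad\text{if }d=2,\qquad v=0\quad\text{if }d\ge3.
\end{equation}
Heuristically, if the typical level is $aL$, a cell can become empty by first seeing the level around it drop to $yL$. One therefore expects $a$ to solve $\min_{y\ge0}\{H_0y+(a-y)^2/2v\}=1$. The minimizer reaches the boundary $y=0$ when $v$ is large, and this causes the phase transition.

\subsection{Main results}

Set $\theta_c=0$ if $d\ge3$ and
\[ \theta_c=\frac{\nu(1-\varrho)H_0^2}{4\pi\sqrt{\det\Sigma}}\quad\text{if }d=2;\qquad\quad
\kappa=\begin{cases}1+\theta_c/\theta,&\theta\ge\theta_c,\\ 2\sqrt{\theta_c/\theta},&\theta\le\theta_c.\end{cases} \]

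\begin{theorem}\label{T1}
For the network defined above and $\varrho_\tot$ close enough to 1, $X(\infty)$ has finite mean and its law is the smallest stationary law. As $\varrho_\tot\uparrow1$,
\[ \frac{(N_0(\infty),M_0(\infty))}{A_\mob}\longrightarrow\kappa\cdot(x^*,1) \]
in mean. In particular, $\EE N_0(\infty)\sim\kappa x^*A_\mob$ and $\EE M_0(\infty)\sim\kappa A_\mob$.
\end{theorem}

The closed-loop formula thus holds for the network if $d\ge3$, and fails for $d=2$. The next result shows that the two branches of $\kappa$ correspond to different behaviors of the network.

\begin{theorem}\label{T2}
In the same setting, fix a cell $j\ne0$. Conditionally on $S_0(\infty)=0$,
\[ \frac{(N_j(\infty),M_j(\infty))}{A_\mob}\longrightarrow\Bigl(1-\frac{\theta_c}{\theta}\Bigr)^{+}(x^*,1) \]
in probability as $\varrho_\tot\uparrow1$.
\end{theorem}

For $\theta>\theta_c$, capacity is therefore lost in cells whose neighbors are congested. For $\theta\le\theta_c$, it is lost inside depleted regions.

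\subsection{Application to mobile networks}

By Little's law, the mean throughputs of static and moving users are $\varrho/\EE N_0(\infty)$ and $(\varrho_\tot-\varrho)/\EE M_0(\infty)$. By Theorem~\ref{T1}, both are asymptotic to
\[ \frac1\kappa\cdot\frac{(1-\varrho)(1-\log(1-\varrho))}{-\log(1-\varrho_\tot)}, \]
which is the estimate of \cite{NSS} divided by $\kappa$. For hexagonal cells with a uniform choice among the six neighbors, $\det\Sigma=1/3$. With $\varrho=1/2$ this gives $\theta_c\approx0.198\,\nu$, and at this speed the limiting throughput is half the closed-loop value.

Simatos and Simonian \cite[Remark 2.5]{SS} found it surprising that the closed-loop limit does not blow up as $\theta\downarrow0$, since queues are of order $1/\eps$ without mobility. In the planar network the limit does blow up, like $\theta^{-1/2}$.

\subsection{Organization of paper}

Section~\ref{S2} reviews related work. Section~\ref{S3} sets up a coupling and states two key estimates. Theorems~\ref{T1} and~\ref{T2} are deduced from them in Sections~\ref{S4} and~\ref{S5}. The two estimates are proved in Appendices~\ref{AB} and~\ref{AC}, using the regularity results of Appendix~\ref{AA}.

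\section{Asymptotics in related models}\label{S2}

\subsection{Queues with mobile users}

For a fixed finite network in which all users move, Simatos and Tibi \cite{ST} studied stability and spatial homogenization. Borst and Simatos \cite{BS} proved a heavy traffic limit for it, with the usual scaling $1/\eps$.

The closed-loop queue is due to Olivier and Simonian \cite{OS}. For $\mu=\nu$, Simatos and Simonian \cite{SS} proved a logarithmic upper bound on its occupancy and conjectured the constant $1/H_0$. This constant was derived in \cite{NSS} under the assumption recalled above. These heavy traffic results concern one cell and do not compare it with a network.

In another context, Birkner and Sun \cite{BiS} justified a Poisson approximation for random walks on $\ZZ$ with immigration at the origin whenever the origin is empty. Idleness plays a similar role here, but at every site.

\subsection{Interfaces above a wall}

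Our proof views the workload as a random surface, pushed down at speed $\eps$ and held up by idleness. With $\omega=2\theta_c/\theta$, the two branches of $\kappa$ read $1+\omega/2$ and $\sqrt{2\omega}$. These expressions come from the renormalization theory of wetting \cite{BHL,FH}, and the change of branch is the freezing known from Derrida's random energy model \cite{De}. The shape of $\kappa$ is thus not new. Our contribution is to prove that it governs a queuing network, and to identify $\omega$.

Rigorous results on such surfaces, for instance \cite{BDG,Ve}, start from an explicit Gibbs measure. No such measure is known for the network, so we work with its dynamics. The main difficulty is that only part of the workload diffuses. The resulting nonlinear error adds up over order $L$ dyadic scales, and must therefore be controlled within $o(1)$ at most scales. Lemma~\ref{Lloc} does this, in the spirit of the Boltzmann--Gibbs principle \cite{KL}. Lemma~\ref{Lflat} adapts the classical Caccioppoli--Campanato argument for parabolic equations.

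\section{Preliminary results}\label{S3}

Let $\Delta f(i)=\theta\sum_zp(z)(f(i+z)-f(i))$ and $P_t=e^{t\Delta}$, with kernel $p_t$. The mean workload of a cell in state $(n,m)$ is $w(n,m)=n/\mu+m/\nu$, and we set $k=w(x^*,1)$. Let $\ff_A=(\lfloor x^*A\rfloor,\lfloor A\rfloor)$. We write $X^A$ for the network started from the \emph{flat} state in which every cell equals $\ff_A$; thus $X^0$ starts empty. Inequalities and positive parts of vectors are componentwise.

\subsection{Coupling}

In the basic coupling of two copies $X,X'$, each transition is made jointly at the smaller of its two rates.

\begin{lemma}\label{Lcoup}
Under this coupling,
\[ \frac{\mathrm d}{\mathrm dt}\EE\,w\bigl((X_i-X_i')^+\bigr)\le\nu^{-1}\Delta\bigl[\EE(M-M')^+\bigr](i). \]
\end{lemma}

\begin{proof}
Arrivals contribute nothing, and jumps between cells contribute at most the right-hand side. Let $\pi_c,\pi_c'$ be the shares of the server of cell $i$ given to class $c$ in the two copies. Call $c$ active if its population is larger in $X$ than in $X'$, or if the populations are equal and $\pi'_c>\pi_c$. Services contribute the sum of $\pi_c'-\pi_c$ over active classes. If both classes are active, then $X_i\ge X_i'$ and the sum is $\one_{S_i'>0}-\one_{S_i>0}\le0$. If only $c$ is active, the other class is no larger in $X$ than in $X'$, so $\pi_c\ge\pi_c'$.
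\end{proof}

Hence the dynamics preserve order, and $\EE w((X_0-X'_0)^+)$ is nonincreasing for translation invariant pairs. Iterating the lemma also shows that, by time $t$, a discrepancy at distance $Cn$ is damped by a factor $(Ct)^n/n!$. This constructs the infinite network as a limit of networks on tori. For translation invariant laws with finite mean,
\begin{equation}\label{bal}
\frac{\mathrm d}{\mathrm dt}\EE\,w(X_0(t))=\PP(S_0(t)=0)-\eps.
\end{equation}
Once $X(\infty)$ is known to have finite mean, these facts show that it is stationary, that it lies below any other stationary state, and that $\PP(S_0(\infty)=0)=\eps$.

\begin{lemma}\label{Lcontr}
There is a constant $C$ such that, for $T>0$ and $A\ge A'+C$,
\[ \sup_{t}\PP\bigl(X^0_0(t)\nleqslant\ff_A\bigr)\le\frac{C}{A-A'}\,\EE\,w\bigl((X^A_0(T)-\ff_{A'})^+\bigr). \]
\end{lemma}

\begin{proof}
Let $G_t(A)=\EE w((X^0_0(t)-\ff_A)^+)$, which is nondecreasing in $t$. Coupling $X^0(t+\cdot)$ with $X^A$ gives
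\[ G_{t+T}(A')\le G_t(A)+\EE w((X^A_0(T)-\ff_{A'})^+). \]
On the other hand, $G_{t+T}(A')-G_t(A)\ge G_t(A')-G_t(A)\ge c(A-A')\PP(X^0_0(t)\nleqslant\ff_A)$.
\end{proof}

Unless stated otherwise, we now work on the torus of side $\lceil\eps^{-5}\rceil$ up to time $\eps^{-2}$, and view configurations as periodic on $\ZZ^d$. For a flat start, the damping bound shows that this changes probabilities and means in a given cell by less than any power of $\eps$.

\subsection{Stochastic equations}

Set $\iota_i=\one_{S_i=0}$, $r_i=N_i/S_i-\varrho$ and
\[ Z_i=N_i-x^*M_i=\frac{S_ir_i}{1-\varrho}. \]
Let $\xi^N,\xi^M$ be the martingales of arrivals and service completions, and $J$ that of jumps between cells. We split $M$ into a fast noise $\zeta$ and a \emph{level} $b$:
\[ \zeta(t)=\int_0^tP_{t-u}\,\mathrm dJ(u),\qquad b=M-\zeta. \]
Then
\begin{equation}\label{Nb}
\mathrm dN=-\mu r\,\mathrm dt+\mathrm d\xi^N,\qquad \mathrm db=\bigl(\Delta b+\nu(r+\iota-\eps)\bigr)\mathrm dt+\mathrm d\xi^M.
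\end{equation}
With $Y=N-x^*b=Z+x^*\zeta$, $U=w(N,b)=kb+Y/\mu$ and $\xi=w(\xi^N,\xi^M)$, we get
\begin{equation}\label{U}
\mathrm dU=\frac1{\nu k}\Delta\Bigl(U-\frac Y\mu\Bigr)\mathrm dt+(\iota-\eps)\,\mathrm dt+\mathrm d\xi.
\end{equation}
We write $K_t=P_{t/\nu k}$, both for the operator and for its kernel. Fourier inversion, with a shift of contour of size $t^{-1/2}$, gives the standard bounds
\begin{equation}\label{heat}
|\nabla^np_t(i)|\le C_nt^{-n/2}g_t(i),\qquad g_t(i)=t^{-d/2}e^{-|i|/\sqrt t},\qquad t\ge1.
\end{equation}
Here $\nabla^n$ is an $n$-fold difference, and $\Delta$ or $\partial_t$ counts as two differences. By the local limit theorem \cite[Chap.~2]{LL}, $p_t$ differs from the centered Gaussian density with covariance $\theta t\Sigma$ by $O(t^{-(d+1)/2})$.

Fix $\Lambda\ge1$, to be chosen in Section~\ref{S4}, and let
\[ h=\Lambda L,\qquad\sigma=\inf\{t:\max_iS_i(t)>h\}. \]
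A property holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability $O(\eps^m)$ for every $m$. Such statements always concern times before $\sigma\wedge\eps^{-2}$. A quantity is $o(h)$ w.o.p.\ if, for every $\delta>0$, it is bounded by $\delta h$ w.o.p. Constants $C,c$ may depend on the model and on auxiliary parameters already fixed; we say so when independence matters.

If a martingale $\mathscr M$ starts at 0 and has jumps bounded by $c_0$ and predictable bracket $\cV$, then
\begin{equation}\label{super}
\exp\bigl(\lambda\mathscr M-c_0^{-2}(e^{|\lambda|c_0}-1-|\lambda|c_0)\cV\bigr)
\end{equation}
is a supermartingale. This gives Freedman's inequality \cite{Fr},
\begin{equation}\label{freed}
\PP(\sup|\mathscr M|\ge y,\ \cV\le V)\le2\exp\bigl(-y^2/(2V+2c_0y)\bigr).
\end{equation}
Taking $\lambda$ large in \eqref{super} shows that a martingale with bounded jumps and bracket $o(h)$ is $o(h)$ w.o.p. Since $\frac{\mathrm d}{\mathrm ds}\|P_sf\|_2^2=2\sum P_sf\,\Delta P_sf$, we also have, before $\sigma$,
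\begin{equation}\label{Jbr}
\text{the bracket of }\int\sum_iP_{t-u}f(i)\,\mathrm dJ_i(u)\text{ is at most }h\|f\|_2^2.
\end{equation}
All these bounds are made uniform in cells and times by a union bound over $\eps^{-C}$ cells and grid times, with $C$ independent of $\Lambda$. Indeed, w.o.p.\ no step of a fine enough such grid contains more than $\log L$ transitions.

\subsection{Two key estimates}

The first estimate linearizes the level. Define the accumulated noise and idleness by
\[ \cG_i(t',t)=\frac1k\int_{t'}^{t'\vee(t-h)}K_{t-u}\,\mathrm d\xi(u)(i),\qquad \cI_i(t',t)=\frac1k\int_{t'}^tK_{t-u}\iota(u)(i)\,\mathrm du. \]
By \eqref{heat}, $\cG_i(t',t)$ is the terminal value of a martingale with jumps $O(1/h)$ and bracket $\cV(u)\le CL$, where $C$ does not depend on $\Lambda$. Let $t_*=0$ for a flat start, and $t_*=h^4$ for any other initial state.

\begin{prop}\label{P1}
The following hold w.o.p., for all $i$ and $t_*\le t'\le t$.

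\textnormal{(i)} If $t\ge t'+h^2$, or if the start is flat and $t'=0$, then
\begin{equation}\label{lin}
b_i(t)=\frac{K_{t-t'}U(t')(i)-\eps(t-t')}k+\cG_i(t',t)+(1+o(1))\cI_i(t',t)+o(h).
\end{equation}

\textnormal{(ii)} $\cV(u)=v\log\frac{t-t'}{t-u}+o(L)$ for $t'\le u\le t-h$.

\textnormal{(iii)} $-o(h)\le b_i(t)\le h+o(h)$, and $\cI_i(t',t)=o(h)$ if $t-t'=O(h)$.
\end{prop}

The second estimate says that, given the level, a cell behaves like the queue of \cite{NSS}.

\begin{prop}\label{P2}
Fix $m,\delta,\eta>0$ and $j\ne0$, and let $\vartheta=\eps^m+\PP(\sigma\le t)$. There is a constant $D$ such that the following hold for small $\eps$, deterministic $t\in[t_*+Dh,\eps^{-2}]$, any event $\cA\in\cF_{t-Dh}$ and $B=b_0(t-Dh)^+$.

\textnormal{(i)} $\eps^{\delta}\EE(e^{-H_0B};\cA)-C\vartheta\le\PP(S_0(t)=0,\cA)\le\eps^{-\delta}\EE(e^{-H_0B};\cA)+C\vartheta$.

\textnormal{(ii)} $\PP(S_0(t)=0,\ |X_j(t)-B(x^*,1)|>\eta L,\ \cA)\le\eps^{c-\delta}\EE(e^{-H_0B};\cA)+C\vartheta$, where $c>0$ does not depend on $\delta$.

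\textnormal{(iii)} $\PP(|X_0(t)-b_0(t)(x^*,1)|>\eta h)\le e^{-ch}+C\vartheta$, where $c>0$ does not depend on $\Lambda$.
\end{prop}

\section{Proof of Theorem~\ref{T1}}\label{S4}

Let $a^*=\kappa/H_0$. Since $\theta_c/\theta=H_0^2v/2$, we have
\begin{equation}\label{astar}
a^*=\min_{0<\lambda\le H_0}\Bigl(\frac1\lambda+\frac{v\lambda}2\Bigr).
\end{equation}

\textbf{(A) A priori bounds.} Let $A_0=(1-\varrho)h/8$ and $T_0=kA_0/2\eps$. We claim that, for each $m$ and all large enough $\Lambda$,
\begin{equation}\label{apri}
\PP(\sigma\le T_0)\le\eps^m\ \text{ from any state below }\ff_{A_0},\qquad\sup_t\PP(X^0_0(t)\nleqslant\ff_{A_0})\le\eps^m,
\end{equation}
the second bound being for the infinite network.

By monotonicity we may start from $\ff_{A_0}$. By \eqref{freed} and \eqref{Jbr}, all $|\cG_i(0,t)|$ and $|\zeta_i(t)|$ stay below $A_0/20$ before $\sigma\wedge T_0$, except with probability $\eps^{-C}e^{-ch}$. Here $C$ and $c$ do not depend on $\Lambda$. As long as all $M_i$ lie in $[1,2A_0]$, we have $\cI=0$, and \eqref{lin} gives $M_i\in[A_0/3,3A_0/2]$. So no $M_i$ leaves $[1,2A_0]$ up to $\sigma\wedge T_0$.

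Each $N_i$ is then dominated by a PS queue with $2A_0$ permanent customers. With $B$ permanent customers, such a queue has birth rate $\alpha$ and death rate $\mu n/(n+B)$, and its stationary generating function is
\begin{equation}\label{nb}
\Bigl(\frac{1-\varrho}{1-\varrho z}\Bigr)^{B+1}.
\end{equation}
For $B=2A_0$ its mean is about $2x^*A_0\le h/4$. Comparison with a stationary copy shows that all $N_i$ stay below $h/2$, except with probability $\eps^{-C}e^{-ch}$. This proves the first bound in \eqref{apri}.

On the same event, $b_0(T_0)\le0.55A_0+o(h)$. By Proposition~\ref{P2}(iii), the probability that $X^{A_0}_0(T_0)\nleqslant\ff_{3A_0/4}$ is smaller than any prescribed power of $\eps$ if $\Lambda$ is large. Comparison with the network without service gives $\EE S_0(T_0)^2\le CT_0^2$. The second bound now follows from Lemma~\ref{Lcontr} and the Cauchy--Schwarz inequality.

From now on $m$ is large, and $\Lambda$ is so large that \eqref{apri} holds and $A_0\ge(a^*+1)L$. For $t\le T_0$, the terms $\vartheta$ are then negligible.

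\textbf{(B) Uniform integrability.} In this step we consider $X^0$ on $\ZZ^d$. Let $R=\eps^{-2}$, $\Phi(y)=((y-R)^+)^2/2$, $\varrho'=\varrho+\eps/2$, $x'=\varrho'/(1-\varrho')$ and $r'=r-\eps/2$. By \eqref{Nb} and convexity, the drift of $x'\Phi(N/x')/\mu+\Phi(b)/\nu$ is at most
\[ \frac{\Delta\Phi(b)}\nu-r'\bigl(\Phi'(N/x')-\Phi'(M)\bigr)-\frac\eps2\bigl(\Phi'(N/x')+\Phi'(M)\bigr)+C\Bigl(R\one_{S>h}+\frac{\zeta^2}R\Bigr). \]
Indeed $\iota\Phi'(M)=0$. Moreover, the second order terms and $\Phi'(b)-\Phi'(M)$ are $O(1+|\zeta|)$, and vanish unless $S>h$ or $|\zeta|\ge R/2$.

The first term has zero mean. The second is nonpositive, because $r'$ has the sign of $N/x'-M$ when $S>0$. As in \eqref{Jbr}, $\EE\zeta_0(t)^2\le\sup_{u\le t}\EE M_0(u)=\EE M_0(t)$. Denoting time averages over $[0,t]$ by a bar and using \eqref{apri} with $m\ge4$, we obtain
\[ \overline{\EE(S_0-C_1R)^+}\le C\eps\bigl(1+\overline{\EE S_0}\bigr)\le C\eps\bigl(2+h+\overline{\EE(S_0-C_1R)^+}\bigr) \]
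for some constant $C_1$. Absorbing the last term and letting $t\to\infty$ gives $\EE(S_0(\infty)-C_1R)^+\le C\eps h$. So $X(\infty)$ has finite mean and, by \eqref{apri} again,
\begin{equation}\label{UI}
\EE(S_0(\infty)-h)^+\to0.
\end{equation}

\textbf{(C) Upper bound.} Fix a small $\delta>0$. Start from the flat state at level $A=(a^*+2\delta)L$ and let $T=k\delta L/\eps$. Since $\cI\ge0$, \eqref{lin} gives, w.o.p.,
\[ b_0(t)\ge(a^*+\delta)L+\cG_0(0,t)-o(L),\qquad t\le T, \]
and the bracket of $\cG_0(0,t)$ is at most $vL+o(L)$. Let $\lambda$ attain the minimum in \eqref{astar}. Using $e^{-H_0b^+}\le\min(1,e^{-\lambda b})$ and \eqref{super}, we get
\[ \EE e^{-H_0b_0(t)^+}\le\eps^{\lambda(a^*+\delta)-\lambda^2v/2-o(1)}=\eps^{1+\lambda\delta-o(1)}. \]
By Proposition~\ref{P2}(i), $\PP(S_0(t)=0)\le\eps^{1+\lambda\delta/2}$ for $Dh\le t\le T$. Proposition~\ref{P1}(iii) handles $t\le Dh$, so that
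\[ k\,\EE\cI_0(0,T)=\int_0^T\PP(S_0(t)=0)\,\mathrm dt=o(L). \]
As $\EE\cG_0(0,T)^2\le CL$, \eqref{lin} and Proposition~\ref{P2}(iii) show that $X^A_0(T)/L\to(a^*+\delta)(x^*,1)$ in probability. By (A), the convergence also holds in mean. Lemma~\ref{Lcontr} with $A'=(a^*+3\delta/2)L$ then yields
\begin{equation}\label{upper}
\PP\bigl(X_0(\infty)\nleqslant(a^*+2\delta)L(x^*,1)\bigr)\to0.
\end{equation}

\textbf{(D) Lower bound.} We show that a level below $a^*L$ would create too much idleness. Start empty. Then $\PP(S_0(u)=0)$ is nonincreasing in $u$, so \eqref{bal} and (A) give
\begin{equation}\label{idle}
\PP(S_0(u)=0)\le Ch\eps,\qquad u\ge1/\eps.
\end{equation}
Fix $0<a<a^*$. Let $\lambda=H_0$ if $\theta>\theta_c$, and $\lambda=a/v$ otherwise. In both cases $\gamma=\lambda^2v/2$ satisfies
\begin{equation}\label{gam}
\gamma+H_0(a-\lambda v)^+<1.
\end{equation}
For small $\delta>0$, let $t_1=2/\eps$, $t'=t_1-\eps^{-1+\delta}$ and $\cA=\{K_{t_1-t'}U(t')(0)\le kaL\}$. We claim that $\PP(\cA)\le L^{-3}$ for small $\eps$.

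Let $\cG(u)$, $t'\le u\le t_1$, be the martingale with terminal value $\cG_0(t',t_1)$, and let $\cE$ be the exponential martingale of $-\lambda\cG$. Since the jumps are $O(1/h)$,
\[ \log\cE=-\lambda\cG-\lambda^2\cV/2+O(1). \]
Let $\QQ=\cE(t_1)\PP$, so that $\QQ(\cA)=\PP(\cA)$. We have $\EE\cE(t_1)^2\le\eps^{-C}$ with $C$ independent of $\Lambda$. For $m$ large, the event $\sigma>t_1$ and the conclusions of Proposition~\ref{P1} therefore have $\QQ$-probability $1-O(\eps)$.

Under $\QQ$, $\cG+\lambda\cV$ is within $O(1)$ of a martingale with jumps $O(1/h)$ and bracket $O(L)$. By \eqref{freed}, it is bounded by $\delta^2L$ except with $\QQ$-probability $\eps^c$. So, on an event $\Omega$ with $\QQ(\Omega)\ge1-O(\eps^{c})$,
\begin{equation}\label{tilt}
\cG(t_1)\le(-\lambda v+C\delta)L,\qquad\cE(u)\le\eps^{-\delta/2}\Bigl(\frac{t_1-t'}{(t_1-u)\vee h}\Bigr)^{\gamma}\quad(t'\le u\le t_1),
\end{equation}
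with $C$ independent of $\delta$. For each $u$, we change the measure back on $\cF_u$ and use \eqref{idle}. Since $\gamma<1$,
\[ \EE_\QQ\bigl(\cI_0(t',t_1);\Omega\bigr)\le Ch\eps^{1-\delta/2}\int_{t'}^{t_1}\Bigl(\frac{t_1-t'}{t_1-u}\Bigr)^\gamma\mathrm du\le Ch\eps^{\delta/2}. \]
Idleness is thus negligible under $\QQ$.

Suppose that $\PP(\cA)>L^{-3}$. By \eqref{lin}, the event $\Omega\cap\{b_0(t_1)\le(a-\lambda v+C\delta)L\}$ has $\QQ$-probability at least $L^{-3}/2$. By \eqref{tilt}, its $\PP$-probability is at least $\eps^{\gamma+\delta}$. Proposition~\ref{P2}(i) then gives
\[ \PP(S_0(t_1+Dh)=0)\ge\eps^{\gamma+H_0(a-\lambda v)^++C\delta}. \]
For small $\delta$, this contradicts \eqref{idle} and \eqref{gam}. The claim follows.

By \eqref{lin} and \eqref{freed}, we now have $b_0(t_1)\ge(a-\delta)L$ except with probability $O(L^{-3})$. Apply Proposition~\ref{P2}(iii) and recall that $X(\infty)$ dominates $X^0(t_1)$. As $a<a^*$ is arbitrary, for every $\delta>0$,
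\begin{equation}\label{lower}
\PP\bigl(X_0(\infty)\ngeqslant(a^*-\delta)L(x^*,1)\bigr)=O(L^{-3}).
\end{equation}
Theorem~\ref{T1} follows from \eqref{UI}, \eqref{upper} and \eqref{lower}. \qed

\section{Proof of Theorem~\ref{T2}}\label{S5}

Start the torus from the restriction of $X(\infty)$ to a cube of the same side, shifted uniformly at random. A fraction $O(\eps^2)$ of the cells lies within distance $\eps^{-3}$ of the boundary of the cube. The law of $(X_0(t),X_j(t))$ is therefore within $O(\eps^2)$, in total variation, of the stationary one. By \eqref{apri}, we may choose $\Lambda$ so that $\PP(\sigma\le T_0)\le\eps^m$. Let $T=1/\eps$ and $t'=h^4$, and fix $\eta>0$ and a much smaller $\delta>0$.

\textbf{(A) Low initial states account for little idleness.} Mark the cells $i$ with $U_i(t')\le k(a^*-\delta)L$. Since $U=w(X)-\zeta/\nu$, \eqref{lower} and \eqref{Jbr} show that a cell is marked with probability $O(L^{-3})$. Let $\cA_i$ be the event that more than $\delta'T^{d/2}$ marked cells lie within distance $R\sqrt T$ of $i$. Choose $R$ large and then $\delta'$ small. By \eqref{heat} and $U\ge-o(h)$, w.o.p.\ on $\cA_0^c$,
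\begin{equation}\label{coarse}
K_sU(t')(0)\ge k(a^*-2\delta)L,\qquad T/2\le s\le2T.
\end{equation}
By Markov's inequality, $\cA'=\bigcup_{|i|\le\sqrt T}\cA_i$ has probability $O(L^{-3})$. Translation invariance and the local limit theorem give
\[ \int_T^{2T}\PP(S_0(t)=0,\cA_0)\,\mathrm dt\le C\,\EE\bigl(\cI_0(t',3T);\cA'\bigr). \]
By \eqref{lin}, $\cI_0(t',3T)\le C(h+|\cG_0(t',3T)|)$ w.o.p. The right-hand side is therefore $O(L^{-2}+L^{1/2}L^{-3/2})=o(1)$. We may thus fix $t\in[T,2T]$ with
\begin{equation}\label{rare}
\PP(S_0(t)=0,\cA_0)=o(\eps).
\end{equation}

\textbf{(B) The level around an empty cell.} Let $I(y)=((a^*-y)^+)^2/2v$. When $v=0$, this means $+\infty$ for $y<a^*$ and $0$ otherwise. Let $B$ be as in Proposition~\ref{P2}. By \eqref{lin}, \eqref{coarse}, \eqref{super} and Proposition~\ref{P1}(ii),
\[ \PP(B\le yL,\cA_0^c)\le\eps^{I(y+3\delta)-o(1)}+C\vartheta,\qquad y\ge0. \]
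On $[0,\infty)$, the function $H_0y+I(y)$ has minimum 1, attained only at
\[ a^\circ=(a^*-H_0v)^+=(1-\theta_c/\theta)^+/H_0. \]
Splitting the range of $B/L$ into intervals of length $\delta$ gives
\[ \EE(e^{-H_0B};\cA_0^c)\le\eps^{1-C\delta},\qquad\EE(e^{-H_0B};\cA_0^c,\,|B-a^\circ L|>\eta L)\le\eps^{1+c-C\delta}, \]
where $C$ and $c>0$ do not depend on $\delta$. Insert the first bound in Proposition~\ref{P2}(ii) and the second in Proposition~\ref{P2}(i). Together with \eqref{rare}, this gives for small $\delta$
\[ \PP\bigl(S_0(t)=0,\ |X_j(t)-a^\circ L(x^*,1)|>(2+x^*)\eta L\bigr)=o(\eps). \]
Since $\PP(S_0(\infty)=0)=\eps$, Theorem~\ref{T2} follows. \qed

\section{Conclusion}

In heavy traffic, the closed-loop queue correctly describes a cell given the level of its surroundings, but it ignores the fluctuations of that level. For the networks considered here, these fluctuations are negligible when $d\ge3$. In the plane, they multiply queue lengths by $\kappa>1$ and cause a phase transition at the rate $\theta_c$.

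We have not addressed uniqueness of the stationary law, the case $d=1$, or general service distributions. Propositions~\ref{P1} and~\ref{P2} also suggest that, in the plane, the decay rate $H$ of \cite{NSS} should be replaced at scale $L$ by
\[ \inf_{B>0}\Bigl\{B\,H\Bigl(\frac xB,\frac yB\Bigr)+\frac{(B-a^*)^2}{2v}\Bigr\}. \]
We leave this as a conjecture.

\appendix

\section{Regularity of the level}\label{AA}

For a flat start, we extend the process to negative times by freezing it. There is then no noise, and $r$, $\iota$, $\zeta$ and the drift $\eps$ are set to zero. Equations \eqref{Nb} and \eqref{U} still hold, and $Y=O(1)$ at negative times.

\begin{lemma}\label{Lel}
Let $\tau=\sqrt h\wedge t$. The following hold w.o.p.

\textnormal{(a)} $b(t)=P_{t-u}b(u)+O(t-u)+o(h)$ for $0\le t-u\le h$.

\textnormal{(b)} $b(t)=P_\tau M(t-\tau)+o(h)$. Hence $-o(h)\le b\le h+o(h)$ and $|\zeta|\le2h$.

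\textnormal{(c)} $\int_{t-h}^t|\zeta_i(u)|\,\mathrm du\le h^{1.9}$.
\end{lemma}

\begin{proof}
Item (a) is Duhamel's formula for \eqref{Nb}, whose noise term has bracket $O(\log h)$. For $\tau=\sqrt h$, \eqref{Jbr} shows that $P_\tau\zeta(t-\tau)$ has bracket at most $Ch/\tau$, and its jumps are $O(1/\tau)$. It is thus at most $h^{0.8}$ w.o.p., which gives (b).

For (c), let $\zeta'(u)=\zeta_i(u)-P_\tau\zeta(u-\tau)(i)$, with $J$ stopped at $\sigma$, and let $\lambda=h^{-0.2}$. By \eqref{super}, $\EE(e^{\lambda|\zeta'(u)|}\mid\cF_{u-\tau})\le2e^{\lambda^2h}$. Iterate this along times spaced by $\tau$, and apply Jensen's inequality to their common offset. We get
\[ \EE\exp\Bigl(\frac\lambda\tau\int_{t-h}^t|\zeta'(u)|\,\mathrm du\Bigr)\le e^{Ch^{1.1}}. \]
Since $\lambda h^{1.9}/\tau=h^{1.2}$, Markov's inequality gives (c).
\end{proof}

Let $Q_R=Q_R(i,t)=\{j:|j-i|\le\sqrt R\}\times[t-R,t]$, and let $\av{\cdot}_Q$ denote the average over a space-time set $Q$.

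\begin{lemma}\label{Lflat}
The following hold w.o.p.\ after time $h^2$, and at all times for a flat start. For every box $Q_R$ with $R\ge h$,
\begin{equation}\label{crude}
\av{|Y|}_{Q_R}\le Ch\sqrt{h/R}+Ch^{0.95},\qquad\av{\iota}_{Q_R}\le Ch^{-0.05}.
\end{equation}
Moreover, $b_j(u)-b_i(t)=o(h)$ whenever $|i-j|^2+|t-u|=O(h)$.
\end{lemma}

\begin{proof}
\textbf{(a) An energy inequality.} Let $\Phi(y)$ be either $(y-B)^2/2$, for an integer $B\in[0,Ch]$, or $((h^{0.95}-y)^+)^2/2$. By \eqref{Nb}, the drift of $V=x^*\Phi(N/x^*)/\mu+\Phi(b)/\nu$ is at most $\nu^{-1}\Delta\Phi(b)-W+C(1+|\zeta|)$, where
\[ W=r\bigl(\Phi'(N/x^*)-\Phi'(M)\bigr)-\iota\Phi'(0). \]
Both terms of $W$ are nonnegative. Take a cutoff $\varphi$ equal to 1 on $Q_R$, supported in $Q_{4R}$ and vanishing at its initial time, with $|\partial_t\varphi|+|\Delta\varphi|\le C/R$. Integrate $\mathrm d\sum\varphi V$, drop the nonnegative terminal value, and divide by $R^{1+d/2}\ge h^2$. The martingale term then has bracket $O(1)$ and jumps $O(1/h)$, so it is at most $h^{0.9}$ w.o.p. With Lemma~\ref{Lel}(c), we get
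\[ \av W_{Q_R}\le\frac CR\av V_{Q_{4R}}+Ch^{0.9}. \]
Note that $\av{\zeta^2}\le Ch^{1.9}$. The second choice of $\Phi$ thus gives the bound on $\av\iota$. For the first choice, $W\ge rZ/x^*\ge cZ^2/h$, so
\begin{equation}\label{cacc}
\av{Y^2}_{Q_R}\le\frac{Ch}R\bigl\langle(b-B)^2+(N-x^*B)^2\bigr\rangle_{Q_{4R}}+Ch^{1.9}.
\end{equation}
Taking $B=0$ proves \eqref{crude} for $R\le h^{3/2}$. Larger boxes are covered by smaller ones.

\textbf{(b) Oscillation of $U$.} Let $R=R_0h$ and $D\ge100R_0$, with $R_0$ and $D$ fixed. In this step $C$ depends on neither. Let $z_n$ be the supremum of $\av{Y^2}_{Q_R(i,t)}^{1/2}$ over all $i$ and $t\ge2nDh$. Take a box $Q_{4R}(i,t)$ with $t\ge2(n+1)Dh$, and apply Duhamel's formula to \eqref{U} from time $t-Dh$. We bound the oscillation of each term on this box.

By \eqref{heat}, the initial term oscillates by at most $Ch\sqrt{R_0/D}$. The noise term is $o(h)$, and so is the term $\iota-\eps$, by \eqref{crude}. The term coming from $Y\one_{Q_{16R}}$ has root mean square at most $Cz_n$. Indeed, on each spatial Fourier mode it is a multiple of a time convolution with a probability density, so Plancherel's identity applies.

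The remaining sources lie at parabolic distance about $2^l\sqrt R$ from $(i,t)$, for some $l\ge2$. They fill a volume $O((4^lR)^{1+d/2})$, on which the mean of $|Y|$ is $O(z_n)$. For these sources, the kernel $\Delta K$ oscillates by $O(2^{-l}(4^lR)^{-1-d/2})$ over $Q_{4R}$. Their total contribution is thus $O(z_n)$.

So, for some integer $B\in[0,Ch]$,
\begin{equation}\label{osc}
\av{(U-kB)^2}_{Q_{4R}}^{1/2}\le Cz_n+Ch\sqrt{R_0/D}+o(h).
\end{equation}
The same bound holds for $b-B$ and $N-x^*B$, which are linear combinations of $U-kB$ and $Y$. Inserting it in \eqref{cacc} gives
\[ z_{n+1}\le CR_0^{-1/2}z_n+ChD^{-1/2}+o(h). \]
Fix $R_0$ with $CR_0^{-1/2}\le1/2$. As $z_1\le Ch$, and $n$ and $D$ are arbitrary, the left-hand sides of \eqref{cacc} and \eqref{osc} are $o(h^2)$ and $o(h)$ after time $h^2/2$. For a flat start, we begin the argument at time $-2h^2$.

\textbf{(c) Pointwise bound.} On each box $Q_{4R}$, the level $b$ is now within $o(h)$ of a constant in root mean square. By Lemma~\ref{Lel}(a) with a time lag $\eta h$, it varies by at most $C\sqrt\eta\,h+o(h)$ on any box $Q_{\eta^2h}$. As $\eta$ is arbitrary, the bound $o(h)$ holds pointwise. A bounded chain of overlapping boxes gives the last claim.
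\end{proof}

We will also use the following description of $M$ over a window $[t-\tau,t]$. Let the walk of each moving customer continue after its service completion, and include these walks in the filtration. Then
\begin{equation}\label{free}
M_i(t)=F_i+F_i^+-F_i^-.
\end{equation}
The three terms count the walks located at $i$ at time $t$ among, respectively, the customers present at time $t-\tau$, those arriving in the window, and those completing service in it.

Given $\cF_{t-\tau}$, the walks counted by $F$ are independent. So $F_i$ is a sum of independent Bernoulli variables with parameters $O(1/\tau)$, and its mean is $\bar F_i=P_\tau M(t-\tau)(i)$. Arrivals and completions occur at bounded rate in each cell, so $F_i^\pm$ are dominated by Poisson variables with mean $C\tau$.

\section{Proof of Proposition~\ref{P1}}\label{AB}

Call a space-time point \emph{low} if $S\le h^{0.72}$ there. A \emph{cube} is a space-time cube of side $\ell=\lceil h^{40}\rceil$ lying after time $h^4$.

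\begin{lemma}\label{Lloc}
W.o.p., every cube $Q$ satisfies $\av r_Q=o(1)$, $|\av Y_Q|\le h^{0.26}$ and
\begin{equation}\label{BG}
\Bigl|\av Y_Q-\frac{\varrho^2}{1-\varrho}\Bigr|\le o(1)+Ch^6\av{\one_{\mathrm{low}}}_Q.
\end{equation}
\end{lemma}

\begin{proof}
We omit $Q$ and write $\simeq$ for equality up to $O(h^{-5})$. Inside an average, indices $i,j$ denote fixed spatial shifts. Set $\omega=h^{0.001}$.

\textbf{(a) Typical points.} Let $G$ be an adapted field bounded by $h^4$, and let $\tau\le h^3$. Azuma's inequality along times spaced by $\tau$, with Jensen's inequality for their offset, gives w.o.p.
\begin{equation}\label{azuma}
|\av{G(t)-\EE(G(t)\mid\cF_{t-\tau})}|\le h^{-6}.
\end{equation}
Let $\tau\in\{h^{0.32},h^{0.5}\}$ and $\chi=F-\bar F$ in \eqref{free}. Let $\bar F_i^\pm$ be the sum of $p_{t-u}(i-j)$ over the arrivals, respectively completions, $(j,u)$ of moving customers in the window. Then $b(t)=P_\tau b(t-\tau)+\bar F^+-\bar F^-$, and so
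\[ \zeta(t)=\chi+(F^+-\bar F^+)-(F^--\bar F^-)+P_\tau\zeta(t-\tau). \]
Bernstein's inequality applies to the first three terms, and \eqref{Jbr} to the last. The part of the last term that is older than $t-h^3$ is at most 1 w.o.p. Applying \eqref{azuma} to indicators, we find that all but a fraction $O(h^{-5})$ of the points satisfy
\begin{equation}\label{typ}
\begin{gathered}
|\chi|\le\omega(1+\bar F^{1/2}),\qquad M=\bar F+\chi+O(\tau),\qquad N(t)=N(t-\tau)+O(\tau),\\
\zeta=\chi+O\bigl(\omega\sqrt\tau+\omega\sqrt{h/\tau}\bigr).
\end{gathered}
\end{equation}
The other points contribute $o(1)$ to all the averages below, and we ignore them. With $\tau=h^{0.5}$, \eqref{typ} gives
\begin{equation}\label{self}
|\zeta|\le C\omega\bigl(\sqrt S+h^{1/4}\bigr).
\end{equation}

\textbf{(b) Balance equations.} Consider a local function of $(N,b)$ that is $O(h^2)$. The average of its drift is $\simeq0$ w.o.p., because the boundary term is $O(h^2/\ell)$ and \eqref{freed} controls the martingale term. Applied to $N$, $N^2$ and $b^2$, this gives
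\[ \av r\simeq0,\qquad\av{Nr}\simeq\varrho,\qquad\nu\av{br}=\av{|\nabla b|^2}+\nu\av{\zeta\iota}+O(1), \]
where $|\nabla b|^2=\frac\theta2\sum_zp(z)(b_z-b_0)^2$. In particular,
\begin{equation}\label{Zr}
\av{Zr}\simeq\varrho-x^*\av{br}-x^*\av{\zeta r},\qquad(1-\varrho)\av Z=\av{Nr}+\av{Mr}\simeq1-\frac{\av{Zr}}{x^*}.
\end{equation}
Applying \eqref{Jbr} to a spatial average shows that $\av\zeta\simeq0$, so $\av Y\simeq\av Z$.

Let $q=\sqrt S\,r$, so that $Zr=q^2/(1-\varrho)$. Since $\iota\le|r|/\varrho$, \eqref{self} gives
\[ \av{q^2}+\av{|\nabla b|^2}\le C+C\av{|\zeta r|}\le C+C\omega\av{q^2}^{1/2}+C\omega h^{1/4}\av{\one_{\mathrm{low}}}. \]
By \eqref{Zr}, this proves $|\av Y|\le h^{0.26}$.

Bound \eqref{BG} is trivial if $\av{\one_{\mathrm{low}}}\ge h^{-5}$. We assume the contrary, and may then ignore low points too. The last display now yields
\begin{equation}\label{en}
\av{q^2}+\av{(b_i-b_j)^2}\le C\omega^2,\qquad\av{r^2}\le C\omega^2h^{-0.72},\qquad\av{Z^2}\le C\omega^2h.
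\end{equation}
Hence $|M_i-M_j|\le Ch^{0.6}$ outside a fraction $C\omega^2h^{-1.2}$ of the points. The quantities averaged in (c) and (e) are $O(h)$ there, so we also assume this bound in those steps. By \eqref{Zr}, it remains to prove
\begin{equation}\label{goal}
\av{Zr}=\varrho+\varrho^2+o(1).
\end{equation}

\textbf{(c) The fast noise.} We claim that
\begin{equation}\label{zr}
\av{\zeta_ir_j}=-\varrho(1-\varrho)\one_{i=j}+o(1).
\end{equation}
Take $\tau=h^{0.32}$. By \eqref{typ} and \eqref{en}, replacing $\zeta_i$ by $\chi_i$ costs $O(\omega^2h^{0.34-0.36})$. Let $S^\circ=N_j(t-\tau)+\bar F_j$ and $f=N_j(t-\tau)/S^\circ$. The event $E=\{S^\circ\ge h^{0.72}/2,\ \bar F_i\le2S^\circ\}$ belongs to $\cF_{t-\tau}$ and holds at all the points considered. There, Taylor's formula gives
\[ \chi_ir_j=\chi_i\Bigl(f-\varrho-\frac{f\chi_j}{S^\circ}\Bigr)+O(\omega h^{0.32-0.36}). \]
Given $\cF_{t-\tau}$, $\chi$ is centered and $\chi_i\chi_j$ has mean $\bar F_j(\one_{i=j}+O(1/\tau))$. On $E$, the main term thus has conditional mean $-f(1-f)\one_{i=j}+o(1)$, and truncating it at $\pm h^4$ does not affect this. Since $f=\varrho+r_j+o(1)$, \eqref{azuma} and \eqref{en} give \eqref{zr}.

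\textbf{(d) Upper bound in \eqref{goal}.} Let a hat denote the average over a fixed set of $n$ shifts. The balance equation for $\hat b^2$ gives
\[ \nu\av{\hat b\hat r}=\av{|\nabla\hat b|^2}+O(1/n)+o(1). \]
By \eqref{en}, $\av{(b_i-b_j)r_j}=o(1)$, so $\av{br}=\av{\hat b\hat r}+o(1)$. As $n$ is arbitrary, $\av{br}\ge-o(1)$. Then \eqref{Zr} and \eqref{zr} give $\av{Zr}\le\varrho+\varrho^2+o(1)$.

\textbf{(e) Lower bound in \eqref{goal}.} Let $\psi$ be the identity function truncated at $\pm h^{0.68}$, and let $i\ne j$. Write
\[ N_i-N_j=(Z_i-Z_j)+x^*(\zeta_i-\zeta_j)+x^*(b_i-b_j). \]
By \eqref{self} and \eqref{en}, each of the three terms is below $h^{0.68}/4$ in absolute value, outside a set of density $C\omega^2h^{-0.36}$. The total jump rate of $N_i-N_j$ is $4\alpha+\mu(r_i+r_j)$. The balance equation for a primitive of $\psi$, evaluated at $N_i-N_j$, therefore reads
\[ \av{\psi(N_i-N_j)(r_i-r_j)}=2\varrho+o(1). \]
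On the exceptional set, the terms $|\zeta r|$ contribute $O(\omega^3h^{0.5-0.36-0.18})=o(1)$. The terms involving $b_i-b_j$ contribute $o(1)$ in total. Using \eqref{zr}, we get
\begin{equation}\label{pair}
\av{\psi(Z_i-Z_j)(r_i-r_j)}=2\varrho+2\varrho^2+o(1).
\end{equation}
We next check the pointwise bound
\[ (1-\varrho)|\psi(Z_i-Z_j)(r_i-r_j)|\le(q_i-q_j)^2+Ch^{-0.02}(q_i^2+q_j^2). \]
Say $|r_i|\ge|r_j|$. If $|r_i|\ge h^{-0.02}$, the left-hand side is at most $2h^{0.68}|r_i|\le2h^{-0.02}q_i^2$. Otherwise, $M=S(1-\varrho-r)$ shows that $u=\sqrt{S_i/S_j}=1+O(h^{-0.02})$, and the bound follows from
\[ (1-\varrho)(Z_i-Z_j)(r_i-r_j)=q_i^2+q_j^2-(u+u^{-1})q_iq_j. \]
So \eqref{pair} implies $\av{(q_i-q_j)^2}\ge2(1-\varrho)(\varrho+\varrho^2)-o(1)$. For any $n$ shifts, $\sum_{i,j}(q_i-q_j)^2\le2n\sum_iq_i^2$. Hence $\av{Zr}\ge(1-1/n)(\varrho+\varrho^2)-o(1)$, and \eqref{goal} follows.
\end{proof}

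\begin{proof}[Proof of Proposition~\ref{P1}]
Item (iii) follows from Lemma~\ref{Lel}(b) and \eqref{crude}.

For (ii), the bracket of $\xi_j$ grows at rate $2(1-\varrho)k+(1/\mu-1/\nu)r_j-(\iota_j+\eps)/\nu$. This rate enters $\cV$ with weight $k^{-2}K_s(i-j)^2$, where $s=t-u$ is the lag. If $d\ge3$, then $\cV=O(1)$. If $d=2$, lags below $h^{100}$ contribute $O(\log h)$. At larger lags, \eqref{heat} allows us to average the rate over cubes, which gives $2(1-\varrho)k+o(1)$. Finally,
\[ \sum_jK_s(j)^2=p_{2s/\nu k}(0)\sim\frac{\nu k}{4\pi\theta\sqrt{\det\Sigma}\;s}, \]
and (ii) follows from \eqref{v}.

We turn to (i). For a flat start and $t'=0$, we begin at time $-h^2$, which changes nothing in \eqref{lin}. Fix $D$ large. For $R\in[Dh,2Dh]$, \eqref{U} gives
\[ K_RU(t-R)=K_{t-t'}U(t')+\int_{t'}^{t-R}K_{t-u}\bigl((\iota-\eps)\mathrm du+\mathrm d\xi\bigr)-\frac1{\mu\nu k}\int_{R}^{t-t'}\Delta K_sY(t-s)\,\mathrm ds. \]
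Average over $R$. By Lemma~\ref{Lflat}, the left-hand side becomes $kb(t)+O(hD^{-1/2})+o(h)$. The first integral is $k\cI+k\cG-\eps(t-t')+o(h)$. Since $D$ is arbitrary, it suffices to bound the last integral by $O(hD^{-1/2})+o(h)+o(\cI)$. Recall that $|\Delta K_s|\le Cg_{s/\nu k}/s$. We split the lags at $h^{100}$ and at $s_0=\exp(h^{0.73})$.

\textbf{(a)} For $s\le h^{100}$, we sum \eqref{crude} over dyadic scales. The result is $O(hD^{-1/2}+h^{0.95}\log h)$.

\textbf{(b)} For $s\ge h^{100}$, partition space-time into cubes and replace the kernel by its average on each cube. By \eqref{heat}, the error is $O(h\ell h^{-50})$, incomplete time layers included. Lags up to $2s_0$ then contribute $O(h^{0.26}\log s_0)=O(h^{0.99})$, by Lemma~\ref{Lloc}.

\textbf{(c)} Suppose that $t-t'\ge2s_0$. Since $\sum_j\Delta K_s(j)=0$, we may subtract a constant from $Y$. By \eqref{BG}, the lags $s\ge s_0$ contribute at most
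\[ o(L)+Ch^6\int_{s_0}^{t-t'}\sum_jg_{s/\nu k}(i-j)\one_{\mathrm{low}}(j,t-s)\,\frac{\mathrm ds}s. \]
The cells with $|i-j|>\sqrt s(\log s)^{1/3}$ contribute $o(1)$. For the others, the local limit theorem gives $g_{s/\nu k}(i-j)\le s^{1/4}K_s(i-j)$.

It remains to compare low points with empty ones. Before $\sigma$, customers enter a given cell at rate $O(h)$, while a nonempty cell completes services at rate at least $\min(\mu,\nu)$. Suppose that a cell is low at time $u$. Then, with conditional probability at least
\[ \exp(-Ch^{0.72}\log h)\ge\pi_0:=\exp(-h^{0.725}), \]
either it is empty at time $u+1/h$ or $\sigma$ has occurred. By Azuma's inequality, as in \eqref{azuma}, w.o.p.
\[ \av{\one_{\mathrm{low}}}\le\pi_0^{-1}\av\iota+h^{-9} \]
in every cell and over every time interval of length between $s_0^{1/4}$ and $2s_0^{1/4}$. The weights above vary by a bounded factor over such intervals. The integral term is therefore at most $o(1)+Ch^6\pi_0^{-1}s_0^{-3/4}\cI_i(t',t)$, which is $o(1)+o(\cI_i(t',t))$.
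\end{proof}

\section{Proof of Proposition~\ref{P2}}\label{AC}

Fix $\delta_1>0$, small in terms of $\delta$, $\eta$ and $\Lambda$. Let $\tau=\sqrt h$ and $\delta_2=C\delta_1\log(1/\delta_1)$. We condition on $\cF_{t-Dh}$ and may assume $B\le2h$. All the events discarded below have total probability $O(\vartheta)$.

\textbf{(a) Static customers.} In each cell $i\in\{0,j\}$, drive static departures by a Poisson clock of rate $\mu$ with uniform marks. Use the same clock and the same arrivals to drive two stationary PS queues $N_i^\pm$ on $[t-Dh,t]$, with $B\pm2\delta_1h$ permanent customers. If $B<3\delta_1h$, take $N_i^-=0$ instead. These queues have the laws \eqref{nb}, and those of the two cells are conditionally independent. We claim that, for $D$ large,
\begin{equation}\label{sand}
N_i^--2\delta_1h\le N_i\le N_i^++2\delta_1h\quad\text{on }[t-h,t].
\end{equation}

Call a time exceptional if $|M_i-B|>2\delta_1h$. By Lemmas~\ref{Lel}(c) and~\ref{Lflat}, such times have total length at most $h^{0.95}$ w.o.p. They thus contain at most $\delta_1h$ rings of the clock w.o.p. We may also assume that $N_i^-\le Ch$ throughout, with $C$ depending on $m$ but not on $D$.

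At other times, neither $(N_i-N_i^+)^+$ nor $(N_i^--N_i)^+$ can increase. Each decreases at a rate of at least $c/h$ times its value, with $c$ independent of $D$, because
\[ \frac n{n+B'}-\frac{n'}{n'+B'}=\frac{B'(n-n')}{(n+B')(n'+B')}. \]
On $[t-h,t]$, each is therefore dominated by $\delta_1h$ plus a binomial variable with parameters $\lceil Ch\rceil$ and $e^{-c(D-2)}$. For $D$ large, this variable exceeds $\delta_1h$ with probability at most $\eps^m$. This proves \eqref{sand}.

Item (iii) follows, taking $\delta_1$ to be a small multiple of $\eta$. Indeed, $b_0(t)=B+o(h)$, Chernoff's bound applies to \eqref{nb}, and \eqref{Jbr} controls $M_0-b_0=\zeta_0$.

\textbf{(b) Upper bounds.} Use \eqref{free} on $[t-\tau,t]$. W.o.p., the variables $F_i^\pm$ and the change of $N_i$ over this window are $o(h)$. Also $\bar F_i=B+o(h)$, by Lemmas~\ref{Lel}(b) and~\ref{Lflat}. So $S_0(t)=0$ forces $N_0^-(t-\tau)\le3\delta_1h$ and $F_0\le\delta_1h$.

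By \eqref{nb} with $z=\delta_1$, the first event has probability at most $(1-\varrho)^Be^{\delta_2h}$. Since the walks are independent,
\[ \EE\bigl(\delta_1^{F_0}e^{\lambda F_j}\mid\cF_{t-\tau}\bigr)\le\exp\bigl(-(1-\delta_1)\bar F_0+(e^\lambda-1)\bar F_j\bigr). \]
With $\lambda=0$, the second event has conditional probability at most $e^{-B+\delta_2h}$. As $(1-\varrho)^Be^{-B}=e^{-H_0B}$, this gives the upper bound in (i).

For (ii), a deviation of $M_j$ of order $\eta L$ costs a further factor $\eps^c$, by the same inequality with a small $\lambda$ of either sign. A deviation of $N_j$ also costs a factor $\eps^c$, by \eqref{sand} and the independence of $N_j^\pm$ and $N_0^-$. In both cases $c$ depends only on $\eta$, $\Lambda$ and the model.

\textbf{(c) Lower bound.} We empty the cell in three stages.

First, $N_0^+(t-\tau-\delta_1h)=0$ with probability at least $(1-\varrho)^Be^{-\delta_2h}$. By \eqref{sand}, at most $2\delta_1h$ static customers are then present.

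Second, each of them is served at rate at least $\mu/h$ before $\sigma$. With conditional probability at least $e^{-\alpha\delta_1h}(c\delta_1)^{2\delta_1h}\ge e^{-\delta_2h}$, either $N_0(t-\tau)=0$ or $\sigma\le t$.

Third, given $\cF_{t-\tau}$, the probability that $F_0=F_0^+=0$ and that no static customer arrives in the cell is at least $\exp(-(1+o(1))\bar F_0-C\tau)$. This equals $e^{-B-o(h)}$.

Multiplying the three bounds gives the lower bound in (i). \qed

\end{document}
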